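# Reweighting a Gaussian sample: a short proof by nearest neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rousset, Xu and Zitt showed that an optimally reweighted Gaussian sample approaches its target faster than the Monte Carlo rate, both in a regularized $L^2$ distance with large bandwidth and in Wasserstein distance. We deduce both theorems from one elementary bound on the distribution function of the nearest neighbour weights. The proof needs only that bound, an integration by parts and Minkowski's inequality. It also removes the restriction on the bandwidth and gives explicit rates.

*Mathematics Subject Classification.* 65C05.
*Key words and phrases.* Variance reduction, nearest neighbours, Mehler kernel, optimal transport.

## 1. Introduction

**1.1. The framework.** Suppose that $\mathbb E[\phi(X,Y)]$ has to be estimated from independent copies $(X_n,Y_n)_{1\le n\le N}$ of a pair $(X,Y)$, and that $X$ is known to have law $\gamma=\mathcal N(0,1)$. The method of Rousset, Xu and Zitt [RXZ] uses the estimator $\sum_n w_n\phi(X_n,Y_n)$. The weights are functions of $\mathbf X=(X_1,\dots,X_N)$, chosen in the simplex $\Omega=\{w\in\mathbb R_+^N:\sum_n w_n=1\}$ so that
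$$\eta_w=\sum_{n=1}^N w_n\delta_{X_n}$$
is close to $\gamma$. Write $M_\phi$ and $V_\phi$ for the conditional mean and variance of $\phi(X,Y)$ given $X$. Conditioning on $\mathbf X$ shows that the mean square error is
$$\mathbb E\Big[\sum_n w_n^2V_\phi(X_n)\Big]+\mathbb E\Big[\Big(\int M_\phi\,d(\eta_w-\gamma)\Big)^2\Big].$$
For the equally weighted measure $\overline\eta_N$, both terms are proportional to $1/N$. The purpose of reweighting is to make the second one $o(1/N)$.

**1.2. Two distances.** Given a bandwidth $h\in(0,1)$, put $r=\sqrt{1-h}$. The Mehler kernel and the associated norm are
$$K_h(x,y)=\frac1{\sqrt h}\exp\Big(\frac{2rxy-r^2(x^2+y^2)}{2h}\Big),\qquad
\|\nu\|_h=\Big\|\int K_h(x,\cdot)\,\nu(dx)\Big\|_{L^2(\gamma)} .$$
For a penalty $\delta\ge0$, the *$L^2$ method* solves the problem
$$\text{minimize: }\ \|\eta_w-\gamma\|_h^{\kappa}+\delta\sum_n w_n^2\qquad\text{subject to: }\ w\in\Omega. \tag{1}$$
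The exponent is $\kappa=1$ in [RXZ, (8)] and $\kappa=2$ in [RXZ, Section 3.4]. We allow both.

The *Wasserstein method* solves the problem
$$\text{minimize: }\ \mathcal W_1(\eta_w,\gamma)\qquad\text{subject to: }\ w\in\Omega, \tag{2}$$
where $\mathcal W_1(\mu,\nu)$ is the infimum of $\mathbb E|Z-Z'|$ over couplings $(Z,Z')$ of $\mu$ and $\nu$.

**1.3. Theoretical results.** The main statement concerns the $L^2$ method.

**Theorem 1.1** (The $L^2$ method). *Let $h\in(0,1)$, $N\ge1$ and $\delta\ge0$. Almost surely, (1) has exactly one solution. The corresponding measure $\eta^\star_{h,N}$ satisfies*
$$\mathbb E\big[\|\eta^\star_{h,N}-\gamma\|_h^2\big]\le\mathbb E\big[\|\overline\eta_N-\gamma\|_h^2\big]=\frac1N\Big(\frac1h-1\Big). \tag{3}$$
*If $\delta=0$, then for every $\beta$ with $1<\beta<2/(2-h)$ there is a constant $C_{h,\beta}$ such that*
$$\mathbb E\big[\|\eta^\star_{h,N}-\gamma\|_h^2\big]\le C_{h,\beta}\,N^{-\beta}=o(1/N). \tag{4}$$

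This contains [RXZ, Theorem 1.9], where the bound $o(1/N)$ is stated for $h$ above a numerical threshold $h_0$. The lemma behind it also gives the companion result.

**Theorem 1.2** (The Wasserstein method). *Almost surely, (2) has exactly one solution $w(\mathbf X)$. For every integer $p\ge1$, the distance $D=\mathcal W_1(\eta_{w(\mathbf X)},\gamma)$ satisfies*
$$\mathbb E[D^p]\le 2\,p!\,\Big(\frac{\sqrt{8\log N}+\sqrt{2\pi p}}{N}\Big)^p . \tag{5}$$
*In particular $\eta_{w(\mathbf X)}$ converges weakly to $\gamma$, in probability. Furthermore,*
$$\mathbb E\Big[\sum_n w_n(\mathbf X)^2\Big]\le\frac4{N+2}. \tag{6}$$

This contains [RXZ, Theorem 1.15], which has an unspecified logarithmic factor in (5) and the bound $6/N$ in (6).

*Remark 1.3* (On the $L^2$ weights). An analogue of (6) for the $L^2$ method is conjectured in [RXZ, Conjecture 1.11]. It belongs to neither theorem and is not addressed here.

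**1.4. Outline of the paper.** Section 2 compares the argument with earlier ones. Section 3 proves the lemma on nearest neighbour weights. Theorems 1.1 and 1.2 are derived from it in Sections 4 and 5, which can be read independently of each other.

## 2. Comparison with earlier methods

**2.1. Comparison to spectral arguments.** In [RXZ, Section 3.6] the norm is expanded in Hermite polynomials, and weights cancelling the first $K$ modes are shown to exist with high probability. That step combines hyperplane separation, a count of real roots, an anti-concentration inequality, Larsson-Cohn's $L^p$ estimates for Hermite polynomials [LC02], and a coupon collector bound. Hypercontractivity is invoked on the exceptional event. The construction requires more than $8^K$ sample points, which is why the remaining modes are negligible only for large $h$.

None of these steps is needed below. We insert the explicit solution of (2) as a competitor in (1). Its error is a one-dimensional integral, which can be bounded directly, with no spectral expansion and no exceptional event.

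Bounding optimal weights through a competitor is a familiar device in kernel quadrature. Liu and Lee [LL17] beat the Monte Carlo rate in this way, using control variates and assuming uniformly bounded eigenfunctions. Hayakawa [Hay26] obtains fast rates for simplex weights and bounded kernels from the Berry–Esseen theorem, Tukey depth and a Mercer truncation. Neumayer, Schäfer and Ullrich [NSU26] allow any kernel of finite trace, but draw the nodes from a density adapted to the kernel. These results do not apply as stated to Theorem 1.1, where the kernel and its nonconstant eigenfunctions are unbounded and the sample comes from $\gamma$.

**2.2. Comparison to rules based on spacings.** The weights we use are those of [RXZ, Proposition 4.1]. Their optimality through the nearest neighbour map is a standard argument in quantization, see [GL00] and [RT20, Proposition 2.2]. It has long been known that weights built from spacings accelerate Monte Carlo integration on a bounded interval [YKS78, DG95]. For a more recent nearest neighbour method, see [LPSZ23].

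Our integration by parts is the one behind Koksma's inequality [KN74, Chapter 2]. Integrating pointwise bounds on distribution functions is the usual approach to $\mathcal W_1$ on the line [BL19]. The point added here is that the pointwise error of these weights decays in the tails fast enough to offset the growth of the Mehler kernel, whatever the bandwidth.

## 3. The nearest neighbour weights

We work on the almost sure event that the $X_n$ are distinct. Let $T(z)$ be the sample point closest to $z\in\mathbb R$, taking the smaller one in case of a tie. The map $T$ is nondecreasing and fixes each $X_n$. Let $\eta$ be the image of $\gamma$ under $T$, that is,
$$\eta=\sum_n\gamma\big(T^{-1}\{X_n\}\big)\,\delta_{X_n}.$$
Denote by $F_\eta$ and $F_\gamma$ the distribution functions, and set $\Delta=F_\eta-F_\gamma$.

**Lemma 3.1** (Pointwise error). *For every $x\in\mathbb R$ and every integer $p\ge1$,*
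$$\mathbb E\big[|\Delta(x)|^p\big]\le\frac{2\,p!}{N^p}\,\min\big(1,\,Ne^{-x^2/2}\big).$$

*Proof.* By symmetry we may take $x\ge0$. Put $u=F_\gamma(x)$ and $q=1-u\le e^{-x^2/2}$. The variables $U_n=F_\gamma(X_n)$ are independent and uniform on $(0,1)$.

*No $U_n$ lies strictly between $u$ and $F_\eta(x)$.* Indeed, if $X_n\le x$, then $T\le x$ on $(-\infty,X_n]$, so $U_n\le\min(u,F_\eta(x))$. If $X_n>x$, then $T>x$ on $[X_n,\infty)$, so $U_n\ge\max(u,F_\eta(x))$.

Let $0<s<1$. If $\Delta(x)>s$, then $s<q$ and the interval $(u,u+s)$ contains no $U_n$. If $\Delta(x)<-s$, then $s<u$ and the interval $(u-s,u)$ contains no $U_n$. In the latter case $F_\eta(x)<1$, so in addition some $U_n$ lies in $(u,1)$. With a union bound over the index of that point, we get
$$\mathbb P[\Delta(x)>s]\le\mathbf 1_{s<q}\,(1-s)^N,\qquad
\mathbb P[\Delta(x)<-s]\le\min(1,Nq)\,(1-s)^{N-1}.$$
Integrate these bounds against $ps^{p-1}ds$, using
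$$\int_0^1ps^{p-1}(1-s)^{N-1}ds=\frac{p!}{N(N+1)\cdots(N+p-1)}\le\frac{p!}{N^p}.$$
This gives
$$N^p\,\mathbb E\big[|\Delta(x)|^p\big]\le\min\big(p!,(Nq)^p\big)+p!\min(1,Nq)\le2\,p!\min(1,Nq).\qquad\square$$

## 4. The $L^2$ method

**4.1. Two Gaussian identities.** Let $a=(1-h)/(2-h)$, and note that $a<1/2$. Completing the square in $y$ gives
$$K_h(x,y)\,\gamma(dy)=\mathcal N(rx,h)(dy), \tag{7}$$
$$K_h(x,y)^2\,\gamma(dy)=\frac{e^{ax^2}}{\sqrt{h(2-h)}}\ \mathcal N\Big(\frac{2rx}{2-h},\frac h{2-h}\Big)(dy). \tag{8}$$
Since $\partial_xK_h(x,y)=\frac rh(y-rx)K_h(x,y)$, identity (8) implies
$$\|\partial_xK_h(x,\cdot)\|_{L^2(\gamma)}\le C_h\,(1+|x|)\,e^{ax^2/2} \tag{9}$$
for a constant $C_h$ depending only on $h$.

**4.2. Comparison with equal weights.**

*Proof of Theorem 1.1, first part.* The function $K_h(X_n,y)$ is a positive multiple of $e^{-r^2y^2/(2h)}e^{rX_ny/h}$. Exponentials with distinct rates are linearly independent, so $w\mapsto\|\eta_w-\gamma\|_h^2$ is strictly convex. When $\delta=0$, the objective in (1) has the same minimizers as this function. When $\delta>0$, the objective is itself strictly convex. In both cases there is exactly one minimizer on the compact set $\Omega$. By uniqueness and compactness, it depends continuously on the distinct sample points, and hence is measurable.

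Equal weights minimize $\sum_nw_n^2$ on $\Omega$. Optimality in (1) therefore forces $\|\eta^\star_{h,N}-\gamma\|_h\le\|\overline\eta_N-\gamma\|_h$.

For fixed $y$, the variables $K_h(X_n,y)$ are i.i.d., and have mean $1$ by (7) and the symmetry of $K_h$. Integrating the variance of their average, then using (8) and $1-2a=h/(2-h)$, we find
$$N\,\mathbb E\big[\|\overline\eta_N-\gamma\|_h^2\big]=\iint K_h^2\,d\gamma\,d\gamma-1=\frac1{\sqrt{h(2-h)(1-2a)}}-1=\frac1h-1 .$$
This proves (3). $\square$

**4.3. Comparison with nearest neighbour weights.**

*Proof of Theorem 1.1, second part.* Since $\delta=0$, we have $\|\eta^\star_{h,N}-\gamma\|_h\le\|\eta-\gamma\|_h$, where $\eta$ is the measure of Section 3. For fixed $y$, the function $K_h(\cdot,y)$ vanishes at infinity and has an integrable derivative. Integration by parts gives
$$\int K_h(x,y)\,(\eta-\gamma)(dx)=-\int_{\mathbb R}\Delta(x)\,\partial_xK_h(x,y)\,dx .$$
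By Minkowski's integral inequality in $L^2(\mathbb P\otimes\gamma)$,
$$\mathbb E\big[\|\eta-\gamma\|_h^2\big]^{1/2}\le\int_{\mathbb R}\mathbb E\big[\Delta(x)^2\big]^{1/2}\,\|\partial_xK_h(x,\cdot)\|_{L^2(\gamma)}\,dx .$$
Put $\theta=2-\beta$. The assumption on $\beta$ says exactly that $2a<\theta<1$. As $\min(1,t)\le t^\theta$ for $t\ge0$, Lemma 3.1 gives $\mathbb E[\Delta(x)^2]\le4N^{-\beta}e^{-\theta x^2/2}$. Together with (9), this yields
$$\mathbb E\big[\|\eta-\gamma\|_h^2\big]^{1/2}\le2C_h\,N^{-\beta/2}\int_{\mathbb R}(1+|x|)\,e^{-(\theta-2a)x^2/4}\,dx .$$
The integral is finite, and (4) follows. $\square$

## 5. The Wasserstein method

We use two classical facts about probability measures $\mu,\nu$ on $\mathbb R$ with finite first moments [Vil03, Theorem 2.18 and Remark 2.19]: the infimum defining $\mathcal W_1(\mu,\nu)$ is attained, and it equals $\int_{\mathbb R}|F_\mu-F_\nu|\,dx$.

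*Proof of Theorem 1.2.*

**Step 1: $\eta$ is the unique minimizer.** Fix the sample. If $Z\sim\gamma$ and $Z'$ takes its values among the $X_n$, then $|Z-Z'|\ge|Z-T(Z)|$. Ties have probability zero, so the two expectations agree only if $Z'=T(Z)$ almost surely. Applying this to an optimal coupling of $\gamma$ and any $\eta_w\ne\eta$, we obtain
$$\mathcal W_1(\eta_w,\gamma)>\int|z-T(z)|\,\gamma(dz)\ge\mathcal W_1(\eta,\gamma).$$

**Step 2: the distance.** We now know that $D=\int_{\mathbb R}|\Delta(x)|\,dx$. Minkowski's inequality and Lemma 3.1 give
$$\mathbb E[D^p]^{1/p}\le\frac{(2\,p!)^{1/p}}N\int_{\mathbb R}\min\big(1,Ne^{-x^2/2}\big)^{1/p}dx .$$
Let $L=\sqrt{2\log N}$. The integrand equals $1$ on $[-L,L]$, and is at most $e^{-(|x|-L)^2/(2p)}$ elsewhere. So the integral is at most $2L+\sqrt{2\pi p}$, which proves (5). In particular $D\to0$ in probability, and convergence in $\mathcal W_1$ implies weak convergence.

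**Step 3: the weights.** Draw two further standard Gaussian variables $Z,Z'$, independent of each other and of $\mathbf X$. Then
$$\mathbb E\Big[\sum_nw_n(\mathbf X)^2\Big]=\mathbb P\big[T(Z)=T(Z')\big].$$
Since $T$ is nondecreasing and fixes the sample, $T(Z)=T(Z')$ allows at most one $X_n$ between $Z$ and $Z'$. The ranks of $Z$ and $Z'$ among all $N+2$ points must then differ by $1$ or $2$. These ranks form a uniformly distributed pair, so the probability is at most
$$\frac{(N+1)+N}{\binom{N+2}2}=\frac{4N+2}{(N+1)(N+2)}\le\frac4{N+2}.\qquad\square$$
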